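\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{sublemma}{Sublemma}
\newtheorem{proposition}{Proposition}
\newtheorem{openproblem}{Open Problem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\qo}{q_*}
\newcommand{\Rh}{\widehat{R}}
\newcommand{\LM}{L^{\mathrm{MHR}}}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\ERM}{ERM}

\title{When Is One Sample Better Than Two?\\ On Empirical Revenue Maximization with Several Bidders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Babaioff, Gonczarowski, Mansour, and Moran showed that when an item is priced for one buyer by \emph{Empirical Revenue Maximization} (ERM), two samples give a better worst-case guarantee over regular distributions than one sample does. We show that the opposite holds with three or more bidders. Consider a second-price auction with $k$ bidders whose values are i.i.d.\ from an atomless regular distribution, and let ERM choose the reserve among $n$ sampled values. With one sample, the worst-case loss is known to be a $1/(k+1)$ fraction of the optimal revenue. We prove that, in the worst case, two samples are strictly worse than one for every $k\ge3$, and strictly worse than having no reserve for every $k\ge5$. For $k\ge12$, one sample is strictly better than \emph{every} larger number of samples. For $n=o(k)$ the worst-case loss is $(1-o(1))\,n/(k+1)$. For distributions with a monotone hazard rate we find a sharp threshold: as $k$ grows, ERM needs $(1+o(1))\,k$ samples to improve on its one-sample guarantee. The case of two bidders remains open.
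\end{abstract}

\section{Introduction}

A seller has one item and faces $k$ bidders, whose values are drawn independently from a regular distribution. If she knows the distribution, then a second-price auction with a suitable reserve price maximizes her expected revenue \citep{Myerson81}. If she has only seen $n$ values drawn from it, then the obvious course is \emph{Empirical Revenue Maximization (ERM)}. She treats the uniform distribution over the samples as the true one, and takes as her reserve the sample that would then earn the most.

With one sample, the reserve is that sample. This guarantees a $k/(k+1)$ fraction of the optimal revenue \citep{BK96,DRY15}, which is one half when $k=1$. \citet{BGMM18} asked whether a second sample helps. For $k=1$ they observed that it hurts on some distributions, and proved that it nevertheless raises the worst-case guarantee, to at least $0.509$. They also asked whether every further sample raises it again. Their bound was improved by \citet{DZ20} and by \citet{AV21}, who placed the two-sample guarantee between $0.5914$ and $0.61035$.

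These two-sample results all concern a single buyer, while the one-sample guarantee holds for any number of bidders. Since the optimal reserve does not depend on $k$, one might expect the benefit of a second sample to carry over as well. We show that it does not. Write $\ERM_k(F,n)$ for the expected revenue of ERM with $k$ bidders and $n$ samples from $F$, and $\OPT_k(F)$ for the optimal expected revenue. As in \citet{BGMM18}, regular distributions are atomless throughout. The \emph{worst-case loss} of ERM is
\[
L(k,n)=\sup_{\text{regular }F}\left(1-\frac{\ERM_k(F,n)}{\OPT_k(F)}\right).
\]
We let $n=0$ stand for the auction with no reserve. It is known that $L(k,0)=1/k$ and $L(k,1)=1/(k+1)$, and the theorem of \citet{BGMM18} says that $L(1,2)<L(1,1)$.

\begin{theorem}\label{thm:regular}\leavevmode
\begin{enumerate}
\item $L(k,2)>L(k,1)$ for every $k\ge3$, and $L(k,2)>L(k,0)$ for every $k\ge5$.
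\item If $k\ge12$, then $L(k,n)>L(k,1)$ for every $n\ge2$.
\item If $3\le k\le11$, then $L(k,n)>L(k,1)$ for every sufficiently large $n$.
\end{enumerate}
\end{theorem}

The cause is an asymmetry created by competition. A reserve that is too low costs at most a $1/k$ fraction of the revenue, but a reserve above all the bids costs the sale. Each sample exceeds all the bids with probability $1/(k+1)$, and ERM tends to select exactly such outliers. A second sample is thus a second opportunity to make the expensive mistake. Three questions about the extent of this effect suggest themselves.

\paragraph{Problem 1: Do a few more samples undo some of the damage?}
With many bidders, they add to it. We show that $L(k,n)=(1-o(1))\,n/(k+1)$ for $1\le n=o(k)$. To first order, this is the worst-case loss when an adversary picks the reserve among the samples. Moreover, $L(k,n)$ is strictly increasing in $n$ for $1\le n\le\sqrt{k}/2$ (Proposition~\ref{prop:linear}).

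\paragraph{Problem 2: Would a different cutoff make the second sample useful?}
Given two samples, ERM picks the higher one when the lower one falls below a cutoff. For $k\ge30$, we show that \emph{every} rule of this form has a worse guarantee than a single sample, however the cutoff depends on $k$ and on the higher sample (Proposition~\ref{prop:cutoff}).

\paragraph{Problem 3: Does the effect disappear when tails are light?}
It disappears only after many samples. Let $\LM(k,n)$ be the worst-case loss over atomless distributions with a monotone hazard rate (MHR). Here too $\LM(k,1)=1/(k+1)$. Our second main result locates the point at which ERM recovers: it needs about as many samples as there are bidders.

\begin{theorem}\label{thm:mhr}
For every fixed $\lambda>0$, we have $\LM(k,\lceil\lambda k\rceil)=k^{-\lambda+o(1)}$ as $k\to\infty$. Furthermore, for every $\varepsilon\in(0,1)$ and every sufficiently large $k$,
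\begin{align*}
\LM(k,n)&>\LM(k,1)&&\text{for all $n$ with }2\le n\le(1-\varepsilon)k,\\
\LM(k,n)&<\LM(k,1)&&\text{for all }n\ge(1+\varepsilon)k.
\end{align*}
\end{theorem}

There is a second natural way to use ERM with several bidders, namely to compute the one-buyer ERM price and use it as the reserve. We call this the \emph{plug-in rule}. It too has a worse guarantee with two samples than with one for every $k\ge4$, and it satisfies Parts~2 and~3 of Theorem~\ref{thm:regular}.

Our results concern these specific rules. A seller can always keep the one-sample guarantee by ignoring all samples but the first. We also do not settle the case of two bidders, or the finitely many pairs with $k\ge3$ and $n\ge2$ that Theorem~\ref{thm:regular} omits.

\begin{openproblem}
Is $L(2,2)<L(2,1)$? Is $L(k,n)>L(k,1)$ for all $k\ge3$ and $n\ge2$?
\end{openproblem}

Section~\ref{sec:prelim} sets up the model, and Section~\ref{sec:negative} treats Problems~1 and~2. Section~\ref{sec:main} derives Theorems~\ref{thm:regular} and~\ref{thm:mhr} from five lemmas, which are proved in Sections~\ref{sec:two}--\ref{sec:mhr}. Some arithmetic is deferred to the appendix.

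\subsection{Further Related Work}

For one buyer and few samples, rules other than ERM are studied by \citet{HMR18}, \citet{FILS15}, and \citet{ABB22}. For several bidders, much of the literature bounds the number of samples needed for near-optimal revenue, both for optimal auctions \citep{CR14,GHZ19} and for second-price auctions with a reserve \citep{JLX19}. In those three papers a sample is a whole bid profile, whereas here it is a single value. Their bounds do not compare consecutive sample sizes.

\citet{DRY15} observed that heavy tails can mislead ERM at any sample size, and for this reason introduced a guarded version that does not select the highest samples. \citet{HKMV26} show that ERM can fail to converge to the optimal revenue on a fixed discrete distribution. Our constructions for Theorem~\ref{thm:regular} build on the former observation and on the truncated equal-revenue example of \citet{BGMM18}, in which ERM is drawn to a narrow cluster of high values. Those examples show that ERM errs on particular distributions. What we add is that, with competition, the errors exceed the worst that can happen with one sample.

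Outside of auctions, \citet{LVM19} show that the expected risk of empirical risk minimization need not be monotone in the sample size. \citet{BM23} show that the worst-case performance of sample average approximation for the newsvendor problem is not monotone either.

\section{Preliminaries}\label{sec:prelim}

\subsection{Model and Notation}

\paragraph{Distributions}
Let $F$ be an atomless distribution on $[0,\infty)$. For a \emph{quantile} $q\in(0,1)$, let $v(q)$ be the value that a draw from $F$ exceeds with probability $q$. The \emph{revenue curve} is $r(q)=q\,v(q)$, and $F$ is \emph{regular} if $r$ is concave. In that case we extend $r$ continuously to $[0,1]$ and let $\qo$ be a maximizer of $r$. The distribution is \emph{MHR} if $z\mapsto v(e^{-z})$ is concave. This is the usual condition that $1-F$ be log-concave, and it implies regularity.

\paragraph{Revenue and Loss}
From now on $k\ge2$. Let $A(q)=1-(1-q)^k$ be the distribution function of the quantile of the highest bid. Let $R(x)$ be the expected revenue of the second-price auction with reserve $v(x)$. Each bidder faces the price $v(\min\{x,Y\})$, where $Y$ is the least of the other $k-1$ quantiles. Hence
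\begin{equation}\label{eq:R}
R(x)=k\,\E\bigl[r(\min\{x,Y\})\bigr]=k\,r(0)+\int_0^x r'\,dA .
\end{equation}
The optimal revenue is $\OPT=\OPT_k(F)=R(\qo)$, understood as a supremum if $\qo=0$. If the reserve has a random quantile $X$, independent of the bids, then its \emph{loss} is $\ell=1-\E[R(X)]/\OPT$. By \eqref{eq:R},
\begin{equation}\label{eq:loss}
\ell\cdot\OPT=\int_0^{\qo}\Pr[X<q]\,r'(q)\,dA(q)+\int_{\qo}^1\Pr[X>q]\,|r'(q)|\,dA(q).
\end{equation}

\paragraph{Empirical Revenue Maximization}
Sort the $n$ samples as $v_1>\dots>v_n$, with quantiles $q_1<\dots<q_n$. Consider $k$ independent draws from the uniform distribution over the samples. The probabilities that exactly one of them, and that none of them, is at least $v_j$ are respectively
\[
b_j=k\,\frac jn\Bigl(1-\frac jn\Bigr)^{k-1}\qquad\text{and}\qquad c_j=\Bigl(1-\frac jn\Bigr)^k .
\]
Put $d_j=b_j+c_j$, so that $d_0=1$ and $b_n=d_n=0$. The second-highest draw equals $v_j$ with probability
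\[
\pi_j=d_{j-1}-d_j=\int_{(j-1)/n}^{j/n}k(k-1)\,q\,(1-q)^{k-2}\,dq .
\]
The empirical revenue of the reserve $v_j$ is therefore $\Rh_j=b_jv_j+\sum_{l\le j}\pi_lv_l$. ERM uses the reserve $v_J$, where $J$ maximizes $\Rh_j$ and ties among samples are broken arbitrarily.\footnote{Raising a reserve to the next sample never lowers its empirical revenue, so $v_J$ is empirically optimal among all reserves. All reserves in $[0,v_n]$ have the same empirical revenue, and our convention represents them by $v_n$. This matches the one-buyer algorithm, and for $n=1$ it gives the single-sample reserve.} The plug-in rule maximizes $jv_j$ instead. For $j<i$ we have
\begin{equation}\label{eq:diff}
\Rh_i-\Rh_j=b_iv_i+\sum_{l=j+1}^{i}\pi_lv_l-b_jv_j .
\end{equation}

\begin{lemma}\label{lem:choice}\leavevmode
\begin{enumerate}
\item If $jv_j>lv_l$ for all $l>j$, then both ERM and the plug-in rule choose an index at most $j$.
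\item If $n\ge2$ and $v_1>\bigl(1+\frac{n-1}{k}\bigr)v_2$, then ERM chooses $v_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part 1 is immediate for the plug-in rule. For ERM, let $M=jv_j/n$ and $i>j$. For $l>j$ and $q\le l/n$ we have $qv_l<M$, and so
\[
b_iv_i+\sum_{l=j+1}^i\pi_lv_l<kM\Bigl(1-\frac in\Bigr)^{k-1}+M\int_{j/n}^{i/n}k(k-1)(1-q)^{k-2}dq=kM\Bigl(1-\frac jn\Bigr)^{k-1}=b_jv_j .
\]
Thus $\Rh_i<\Rh_j$ by \eqref{eq:diff}. For Part 2, \eqref{eq:diff} gives $\Rh_i-\Rh_1\le(b_i+d_1-d_i)v_2-b_1v_1\le d_1v_2-b_1v_1$ for all $i>1$. This is negative because $d_1/b_1=1+(n-1)/k$.
\end{proof}

\paragraph{Curves with an Initial Linear Piece}
Several of our curves begin with a segment through the origin, which corresponds to an atom. Following \citet{BGMM18} and \citet{AV21}, we spread the atom out. Such a curve $r$ stands for the regular distributions with values $v(q)+\eta(1-q)$, as $\eta\downarrow0$.

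The perturbation changes $R$ by $O(\eta)$ uniformly, so the loss is given up to $O(\eta)$ by \eqref{eq:loss} with the unperturbed $r$. Also, for fixed sample quantiles, finitely many strict linear inequalities among the unperturbed values remain true for small $\eta$. By Fatou's lemma, we may therefore check the hypotheses of Lemma~\ref{lem:choice} on the unperturbed values when bounding a worst-case loss from below.

\subsection{A Single Sample}

\begin{theorem}[\citealp{BK96,DRY15}]\label{thm:known}
$L(k,0)=1/k$ and $L(k,1)=\LM(k,1)=1/(k+1)$.
\end{theorem}

The upper bounds are standard consequences of the Bulow--Klemperer theorem, by which the second-price auction with $k+1$ bidders and no reserve earns at least $\OPT_k(F)$ for regular $F$. Tightness can be read from \eqref{eq:loss}. The curve $r(q)=1-q$ has loss $1/k$ when $X=1$. The curve $r(q)=q$, whose perturbations are uniform distributions and hence MHR, has loss $1/(k+1)$ when $X$ is uniform.

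\subsection{Triangular Revenue Curves}

\begin{lemma}\label{lem:triangle}
Let $\tau>1$. Consider a rule that uses one of two samples as the reserve, and uses $v_1$ whenever $v_1>\tau v_2$. For $a\in(0,1)$, put
\[
t=\frac{\tau a}{1+(\tau-1)a},\qquad
f(q)=\begin{cases}q^2+2(1-t)q& q\le a,\\[2pt] \frac{a}{1-a}(1-q)^2& q>a,\end{cases}\qquad
g(q)=\begin{cases}q(q+1-2t)& q\le a,\\[2pt] -\frac{a}{1-a}\,q(1-q)& q>a.\end{cases}
\]
The worst-case loss of the rule over regular distributions is at least
\begin{equation}\label{eq:triangle}
\frac1{A(a)}\int_0^1f\,dA=\frac1{k+1}+\frac1{A(a)}\int_0^1g\,dA .
\end{equation}
\end{lemma}

\begin{proof}
Take $r(q)=\min\{q,\frac{a}{1-a}(1-q)\}$. Then $\qo=a$ and $\OPT=A(a)$. Moreover, $v=1$ on $(0,a]$ and $v(t)=1/\tau$.

For $q<a$, we have $X<q$ if both quantiles are below $q$, and also if one is below $q$ and the other is above $t$. These events are disjoint, so $\Pr[X<q]\ge q^2+2(1-t)q$. For $q>a$ we have $\Pr[X>q]\ge(1-q)^2$. Now \eqref{eq:loss} gives the left-hand side of \eqref{eq:triangle}. The equality follows from
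\[
\int_0^aq\,dA=\frac{A(a)-ka(1-a)^k}{k+1}\qquad\text{and}\qquad\frac a{1-a}\int_a^1(1-q)\,dA=\frac{ka(1-a)^k}{k+1},
\]
whose sum is $\int_0^1(f-g)\,dA$.
\end{proof}

\section{Two Negative Results}\label{sec:negative}

We begin with Problem~1.

\begin{proposition}\label{prop:linear}
For $1\le n<k$,
\[
\Bigl(1-\frac{4n}{k}\Bigr)\frac{n}{k+1}<L(k,n)\le\frac{n}{k+1}.
\]
In particular, $L(k,n)>L(k,n-1)$ whenever $2\le n\le\sqrt k/2$.
\end{proposition}

\begin{proof}
Any rule that selects one of the samples satisfies $\OPT-R(X)\le\sum_j(\OPT-R(q_j))$. Taking expectations and applying Theorem~\ref{thm:known} gives the upper bound.

For the lower bound we may assume $n\ge2$. Let $\beta=1-n/k$ and $r(q)=q^\beta$, so that $v(q)=q^{-n/k}$ and $\qo=1$. The measure $r'\,dA/\OPT$ is the law of a variable $Z\sim\mathrm{Beta}(\beta,k)$. By \eqref{eq:loss}, $\ell=\Pr[X<Z]$ with $Z$ independent of $X$.

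If $q_2>e\,q_1$, then $v_1/v_2>e^{n/k}>1+n/k$, and ERM chooses $v_1$ by Lemma~\ref{lem:choice}(2). Hence, by Bernoulli's inequality,
\[
\Pr[X<z]\ge\int_0^zn\,\bigl(\max\{1-ex,0\}\bigr)^{n-1}dx\ge nz-\frac{e\,n^2z^2}{2}.
\]
We have $\E Z=\frac{\beta}{\beta+k}\ge\frac{\beta}{k+1}$ and $\E Z^2=\frac{\beta(\beta+1)}{(\beta+k)(\beta+k+1)}\le\frac{2}{k(k+1)}$. Therefore
\[
\ell\ge\Bigl(1-\frac{(1+e)n}{k}\Bigr)\frac n{k+1}>\Bigl(1-\frac{4n}{k}\Bigr)\frac n{k+1}.
\]
If $4n^2\le k$, then the last expression is at least $\frac{n-1}{k+1}\ge L(k,n-1)$.
\end{proof}

We turn to Problem~2. A \emph{cutoff rule} is given by a measurable function $T$. On two samples $v_1>v_2$, it uses the reserve $v_1$ if $v_2<T(v_1)$, and $v_2$ otherwise. Up to ties, ERM has $T(h)=\frac{k}{k+1}h$ by \eqref{eq:diff}, and the plug-in rule has $T(h)=h/2$.

\begin{proposition}\label{prop:cutoff}
If $k\ge30$, then every cutoff rule has worst-case loss greater than $1/(k+1)$ over regular distributions.
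\end{proposition}

\begin{proof}
Let $\tau=2k+3$ and $S=\{h>0:T(h)>h/\tau\}$. If $S$ is null we exploit the rule's reluctance to choose $v_1$, and otherwise we exploit its willingness to do so.

Suppose first that $S$ has Lebesgue measure zero, and take $r(q)=1-q$. Then $\qo=0$ and $\OPT=k$, so \eqref{eq:loss} gives $\ell=(1-\E(1-X)^k)/k$. It suffices to show that $\E(1-X)^k<1/(k+1)$. Almost surely, the rule chooses $v_1$ only if $v_2<v_1/\tau$. A fresh sample is below $v(x)/\tau$ with probability $\frac{1-x}{1+(\tau-1)x}$. Thus
\[
\E(1-X)^k\le\E(1-q_2)^k+2\int_0^1\frac{(1-x)^{k+1}}{1+2(k+1)x}\,dx\le\frac1{k+1}\left(\frac2{k+2}+2\int_0^\infty\frac{e^{-y}}{1+2y}\,dy\right).
\]
The last integral equals $\frac{\sqrt e}{2}\int_{1/2}^\infty s^{-1}e^{-s}\,ds=0.4614\ldots$, so the parenthesis is less than $1$ for $k\ge30$.

Now suppose that $S$ has positive measure, and let $H>0$ be a Lebesgue density point of $S$. Take the curve from the proof of Lemma~\ref{lem:triangle} with $a=\frac1{5(k+1)}$, multiplied by $H$. After the perturbation, the quantiles in $[0,a]$ are mapped affinely onto $[H+(1-a)\eta,\,H+\eta]$. The measure of those mapped outside $S$ tends to $0$ with $\eta$. The proof of Lemma~\ref{lem:triangle} uses the hypothesis on $\tau$ only when $q_1<a$, and that hypothesis holds whenever $v_1\in S$. Hence the bound \eqref{eq:triangle} applies.

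Here $1-2t=(3-10a)/7$, and $\int_0^aq\,dA\ge k\int_0^aq(1-kq)\,dq\ge\frac{13}{30}ka^2$. Also $\int_0^1q(1-q)\,dA=\frac{k}{(k+1)(k+2)}<\frac1{k+3}$. Since $a\le\frac1{155}$ and $ka\ge\frac6{31}$, we obtain
\[
\frac{1-a}{a}\int_0^1g\,dA\ge(1-a)\cdot\frac{3-10a}{7}\cdot\frac{13}{30}\,ka-\frac1{k+3}>0.034-\frac1{33}>0.\qedhere
\]
\end{proof}

\section{Main Results}\label{sec:main}

This section states the estimates behind Theorems~\ref{thm:regular} and~\ref{thm:mhr}, outlines their proofs, and combines them.

\subsection{Two Samples}

\begin{lemma}\label{lem:two}
We have $L(k,2)>1/(k+1)$ for $k\ge3$, and $L(k,2)>1/k$ for $k\ge5$. For $k\ge4$, the worst-case loss of the plug-in rule with two samples exceeds $1/(k+1)$.
\end{lemma}

Each claim is witnessed by one triangular curve, the same for all $k$ in its range. Adding bidders shifts weight toward the high values, where the second sample does harm. It is therefore enough to check the smallest $k$.

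\subsection{Many Samples}

\begin{lemma}\label{lem:all}
If $k\ge12$ and $n\ge3$, then $L(k,n)>1/(k+1)$. The same holds for the plug-in rule.
\end{lemma}

\begin{lemma}\label{lem:limit}
For every fixed $k\ge2$, we have $\liminf_{n\to\infty}L(k,n)>0.29$. The same holds for the plug-in rule.
\end{lemma}

Both proofs place a cluster of mass $\Theta(1/n)$ at the top of a flat, or nearly flat, stretch of the revenue curve. A sample in the cluster is selected if the remaining order statistics stay above a line, and a ballot theorem gives the probability of this event exactly.

\subsection{Light Tails}

\begin{lemma}\label{lem:exp}
For all sufficiently large $k$ and all $n\ge2$, the loss of ERM on the exponential distribution is at least
\[
\min\left\{\frac{2n}{3k},\ \frac{1}{24}(4n)^{-(n-1)/k}\right\}.
\]
\end{lemma}

\begin{lemma}\label{lem:mhr}
For every fixed $\lambda>0$, we have $\sup_{n\ge\lambda k}\LM(k,n)\le k^{-\lambda+o(1)}$ as $k\to\infty$.
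\end{lemma}

To see where the exponent comes from, take $n=\lambda k$ exponential samples. The highest few are close to $\ln n$. ERM selects the top one if it leads by a factor of about $1+\lambda$, that is, by a gap of about $\lambda\ln n$. This has probability about $n^{-\lambda}$, and such a reserve almost always prevents a sale. Lemma~\ref{lem:mhr} shows that no other sample, and no other MHR distribution, gives a worse exponent.

\subsection{Completing the Proofs of Theorems~\ref{thm:regular} and~\ref{thm:mhr}}

\begin{proof}[Proof of Theorem~\ref{thm:regular}]
Theorem~\ref{thm:known} gives $L(k,0)$ and $L(k,1)$. Part~1 follows from Lemma~\ref{lem:two}, and Part~2 from Lemmas~\ref{lem:two} and~\ref{lem:all}. Part~3 follows from Lemma~\ref{lem:limit}, since $L(k,1)\le1/4$ for $k\ge3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mhr}]
For $n=\lceil\lambda k\rceil$, the bound in Lemma~\ref{lem:exp} is $k^{-\lambda+o(1)}$, which matches Lemma~\ref{lem:mhr}. For $2\le n\le(1-\varepsilon)k$, that bound is at least $\min\{\frac4{3k},\frac1{24}(4k)^{-(1-\varepsilon)}\}$, which exceeds $1/(k+1)$ for large $k$. For $n\ge(1+\varepsilon)k$, apply Lemma~\ref{lem:mhr} with $\lambda=1+\varepsilon$.
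\end{proof}

\section{Two Samples: Proof of Lemma~\ref{lem:two}}\label{sec:two}

\begin{sublemma}\label{sub:cross}
Let $a\in(0,1)$, and let $h$ be a bounded measurable function, not depending on $k$, with $h\ge0$ on $[0,a]$ and $h\le0$ on $(a,1]$. If $\int_0^1h\,dA>0$ for some $k$, then the same holds for all larger $k$.
\end{sublemma}

\begin{proof}
The integral is a positive multiple of $\int_0^1h(q)\bigl(\frac{1-q}{1-a}\bigr)^{k-1}dq$. This integrand is pointwise nondecreasing in $k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
We apply Lemma~\ref{lem:triangle} three times. The numerical values are computed in Appendix~\ref{app:two}.

For $k\ge3$, ERM satisfies the hypothesis with $\tau=4/3$, by Lemma~\ref{lem:choice}(2). Take $a=1/3$, so that $t=2/5$. At $k=3$ the bound \eqref{eq:triangle} equals $74/285>1/4$, and so $\int g\,dA>0$. Since $t<1/2$, Sublemma~\ref{sub:cross} applies to $g$. Thus $L(k,2)>1/(k+1)$ for all $k\ge3$.

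For the plug-in rule take $\tau=2$ and $a=1/4$, so that again $t=2/5$. At $k=4$ the bound \eqref{eq:triangle} exceeds $0.203>1/5$, and we conclude in the same way.

For ERM with $k\ge5$ take $\tau=6/5$ and $a=1/3$, so that $t=3/8$. Let $\chi(q)=-\ln(1-\min\{q,a\})$. Integration by parts gives $\int_0^1\chi\,dA=\int_0^a(1-q)^{k-1}dq=A(a)/k$. Hence the bound \eqref{eq:triangle} exceeds $1/k$ exactly when $\int(f-\chi)\,dA>0$. This holds at $k=5$, where the bound exceeds $0.203$. On $[0,1/3]$ we have $\chi(q)\le q+q^2\le f(q)$, and on $(1/3,1]$ we have $f(q)\le2/9<\ln(3/2)=\chi(q)$. Sublemma~\ref{sub:cross}, applied to $f-\chi$, completes the proof.
\end{proof}

\section{Many Samples: Proofs of Lemmas~\ref{lem:all} and~\ref{lem:limit}}\label{sec:many}

We use a classical ballot theorem and its Poisson form \citep{Daniels45,Takacs67}. Let $U_1<\dots<U_m$ be the order statistics of $m$ independent uniform variables on $[0,1]$. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process on $[0,\infty)$. Then
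\begin{align}
\Pr[U_i>si\text{ for all }i\le m]&=1-ms&&\text{for }0\le s\le1/m,\label{eq:ballot}\\
\Pr[\Gamma_i>si\text{ for all }i\ge1]&=1-s&&\text{for }0\le s<1.\label{eq:poisson}
\end{align}

\begin{proof}[Proof of Lemma~\ref{lem:all}]
Let $a=\frac1{3n}$ and $r(q)=\min\{q/a,1\}$, so that $v(q)=1/\max\{q,a\}$ and $\OPT=A(a)/a$. Fix $q<a$. If $q_1<q$ and $q_j>ja$ for all $j\ge2$, then $v_1>jv_j$ for all $j\ge2$. In this case both rules have $X=q_1$, by Lemma~\ref{lem:choice}(1).

With probability $nq(1-a)^{n-1}$, one quantile is below $q$ and the others are above $a$. Given this, the others are independent and uniform on $[a,1]$. Applying \eqref{eq:ballot} with $m=n-1$ and $s=a/(1-a)$ yields
\[
\Pr[X<q]\ge nq(1-a)^{n-1}\cdot\frac{1-na}{1-a}=\frac{2n}{3}(1-a)^{n-2}\,q .
\]
By \eqref{eq:loss},
\begin{equation}\label{eq:all}
(k+1)\,\ell\ge\frac{2n}3(1-a)^{n-2}\,\frac{k+1}{A(a)}\int_0^aq\,dA=\frac{2n}3(1-a)^{n-2}\left(1-\frac{ka}{(1-a)^{-k}-1}\right).
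\end{equation}
The right-hand side increases with $k$, because $((1-a)^{-k}-1)/k$ does. Appendix~\ref{app:all} checks that it exceeds $1$ at $k=12$ for every $n\ge3$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:limit}]
Take the nondecreasing concave curve
\[
r_n(q)=\min\Bigl\{\tfrac54nq,\ \tfrac12\bigl(1+\sqrt n\,q\bigr),\ 1\Bigr\},
\]
which equals $1$ for $q\ge n^{-1/2}$. By \eqref{eq:R}, $R(x)\le k\,r_n(x)$ and $\OPT\ge k(1-n^{-1/2})^{k-1}$. Let $j_n$ be the largest maximizer of $jv_j$. By Lemma~\ref{lem:choice}(1), both rules have $X\le q_{j_n}$. It therefore suffices to show that $\limsup_n\E[r_n(q_{j_n})]<0.71$.

Realize the quantiles for all $n$ at once as $q_j=\Gamma_j/\Gamma_{n+1}$. Then $j_n$ maximizes $W_{n,j}=(j/\Gamma_j)\,r_n(q_j)$ over $j\le n$. Almost surely $\Gamma_j/j\to1$. So for each fixed $j$, as $n\to\infty$,
\[
r_n(q_j)\to\min\{\tfrac54\Gamma_j,\tfrac12\}\qquad\text{and}\qquad W_{n,j}\to W_j:=\frac{j/2}{\max\{\Gamma_j,2/5\}} .
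\]

Let $E_1$ be the event that $\Gamma_j<j/2$ for some $j$. By \eqref{eq:poisson}, $\Pr[E_1]=1/2$. On $E_1$ some $W_j$ exceeds $1$. On the other hand, $W_{n,i}\le i/\Gamma_i$ for all $n\ge i$, and $i/\Gamma_i\to1$. Hence on $E_1$ the sequence $j_n$ is bounded, and $\limsup_nr_n(q_{j_n})\le1/2$.

Let $E_2\subseteq E_1$ be the event that $\Gamma_1<2/5$ and $\Gamma_j>2j/5$ for all $j\ge2$. This event requires exactly one point in $[0,2/5]$, and requires the independent process after time $2/5$ to satisfy the event in \eqref{eq:poisson} with $s=2/5$. So $\Pr[E_2]=\frac25e^{-2/5}\cdot\frac35$, and given $E_2$ the point $\Gamma_1$ is uniform on $[0,2/5]$. On $E_2$ we have $W_1=5/4>W_j$ for all $j\ge2$. As $j_n$ is bounded, it eventually equals $1$. Thus $r_n(q_{j_n})\to\frac54\Gamma_1$, which has conditional mean $1/4$.

Since $r_n\le1$, the reverse Fatou lemma gives
\[
\limsup_n\E[r_n(q_{j_n})]\le1-\tfrac12\Pr[E_1]-\tfrac14\Pr[E_2]=\tfrac34-\tfrac3{50}e^{-2/5}<0.7098.\qedhere
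\]
\end{proof}

\section{Light Tails: Proofs of Lemmas~\ref{lem:exp} and~\ref{lem:mhr}}\label{sec:mhr}

\begin{proof}[Proof of Lemma~\ref{lem:exp}]
Here $v(q)=\ln(1/q)$ and $r'(q)=\ln(1/q)-1$. The optimal revenue is at most the expected highest value, which is at most $1+\ln k$.

Let $\sigma=(n-1)/k$ and $x_0=(4n)^{-1-\sigma}$. If $q_1<x_0$ and $q_2>\frac1{4n}$, then $v_1>(1+\sigma)v_2$, and ERM chooses $v_1$ by Lemma~\ref{lem:choice}(2). Thus, for $q\le4/k$,
\[
\Pr[X<q]\ge n\min\{q,x_0\}\Bigl(1-\frac1{4n}\Bigr)^{n-1}\ge\frac34\,nq\,\min\Bigl\{1,\frac{kx_0}4\Bigr\}.
\]
For large $k$ we have $4/k<\qo=1/e$. Keeping only the range $q\le4/k$ in \eqref{eq:loss}, we get
\[
\ell\ge\left(\frac34\cdot\frac{\ln(k/4)-1}{1+\ln k}\cdot k\int_0^{4/k}q\,dA\right)\min\Bigl\{\frac nk,\frac{nx_0}{4}\Bigr\}.
\]
The parenthesis does not depend on $n$, and tends to $\frac34\int_0^4ye^{-y}dy=\frac34(1-5e^{-4})>\frac23$. The lemma follows because $nx_0=(4n)^{-\sigma}/4$.
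\end{proof}

The upper bound takes two steps. The first reduces the loss to $\E(1-X)^k$, the probability that the item is not sold. We use Chebyshev's integral inequality, by which a nondecreasing function and a nonincreasing function have nonpositive covariance.

For an MHR distribution write $\varphi(z)=v(e^{-z})$. Since $\varphi$ is concave and nonnegative, $\varphi(z)/z$ is nonincreasing and $\varphi'(z)\le\varphi(z)/z$.

\begin{sublemma}\label{sub:nosale}
Let $\gamma=1-1/e$. For every MHR distribution and every reserve independent of the bids,
\[
\ell\le\frac{\E(1-X)^k+\gamma^{k-1}}{1-\gamma^k}.
\]
\end{sublemma}

\begin{proof}
For $z>1$ we have $r'(e^{-z})=\varphi(z)-\varphi'(z)>0$. This gives the well-known bound $\qo\ge1/e$, and so $A(\qo)\ge1-\gamma^k$.

Apply Chebyshev's inequality on $[0,\qo]$ with the measure $dA/A(\qo)$. It bounds the first integral in \eqref{eq:loss} by
\[
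\frac1{A(\qo)}\int_0^{\qo}r'\,dA\cdot\int_0^1\Pr[X<q]\,dA(q)\le\frac{\OPT\cdot\E(1-X)^k}{A(\qo)} .
\]
The second integral vanishes if $\qo=1$. Otherwise, on $[\qo,1]$ the function $|r'|$ is nondecreasing with integral at most $r(\qo)$, and $A'$ is nonincreasing with integral $(1-\qo)^k$. Chebyshev's inequality with the uniform measure bounds the second integral by $r(\qo)(1-\qo)^{k-1}\le r(\qo)\gamma^{k-1}$. Finally, $\OPT\ge v(\qo)A(\qo)\ge r(\qo)A(\qo)$.
\end{proof}

The second step shows that ERM rarely selects any given high-ranked sample.

\begin{sublemma}\label{sub:index}
For every MHR distribution and every $1\le j<n$,
\[
\Pr[J=j]\le\left(55\Bigl(\frac{j+1}{n}+\frac1k\Bigr)\right)^{(n-j)/k}.
\]
\end{sublemma}

\begin{proof}
If $J=j$, then $\Rh_j\ge\Rh_n$, which by \eqref{eq:diff} reads $b_jv_j\ge\sum_{l>j}\pi_lv_l$. Let $z_l=\ln(1/q_l)$. For $l>j$ we have $z_l<z_j$, and hence $v_l/v_j\ge z_l/z_j$. So $J=j$ implies
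\begin{equation}\label{eq:expo}
b_jz_j\ge\sum_{l>j}\pi_lz_l .
\end{equation}
This event no longer depends on the distribution, as $z_1>\dots>z_n$ are the order statistics of $n$ standard exponential variables. By the representation of \citet{Renyi53}, $z_l=\sum_{i=l}^n\xi_i/i$ for independent standard exponentials $\xi_1,\dots,\xi_n$. Since $\sum_{l=j+1}^i\pi_l=d_j-d_i$, the event \eqref{eq:expo} is
\[
\xi_j\ge\sum_{i>j}w_i\xi_i,\qquad\text{where}\quad w_i=\frac{j\,(c_j-c_i-b_i)}{i\,b_j}.
\]

Put $\theta=(n-j)/k$ and $\mu_i=\bigl(\frac{n-i}{n-j}\bigr)^{k-1}$. Then $jc_j/b_j=\theta$, $c_i/c_j\le\mu_i$, and $jb_i/(ib_j)=\mu_i$. Therefore, for $i>j$,
\[
1+w_i\ge(1-\mu_i)\Bigl(1+\frac\theta i\Bigr)>0 .
\]
We have $\Pr[\xi_j\ge s]\le e^{-s}$ for every real $s$, and $\E e^{-w\xi_i}=1/(1+w)$ for $w>-1$. Conditioning on $\xi_{j+1},\dots,\xi_n$ gives
\[
\Pr[J=j]\le\prod_{i=j+1}^n\frac1{1-\mu_i}\cdot\prod_{i=j+1}^n\frac1{1+\theta/i}.
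\]

Since $k-1\ge k/2$, we have $\mu_{j+m}\le e^{-m/(2\theta)}$. The logarithm of the first product is thus at most
\[
\sum_{m\ge1}-\ln\bigl(1-e^{-m/(2\theta)}\bigr)\le2\theta\int_0^\infty-\ln(1-e^{-x})\,dx=\frac{\pi^2\theta}3<\theta\ln55 .
\]
For the second product,
\[
\sum_{i=j+1}^n\ln\Bigl(1+\frac\theta i\Bigr)\ge\sum_{i=j+1}^n\frac{\theta}{i+\theta}\ge\theta\ln\frac{n+1+\theta}{j+1+\theta}.
\]
Altogether $\Pr[J=j]\le\bigl(55(j+1+\theta)/n\bigr)^{\theta}$, and $\theta/n\le1/k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mhr}]
All estimates below are for large $k$, uniformly over $n\ge\lambda k$ and over MHR distributions. Let $s=n/k$ and $m=\lceil s\ln^2k\rceil$. Then $m\le2s\ln^2k$ and $m/n=o(1)$. We have
\[
\E(1-X)^k\le\Pr[J\le m]+\E(1-q_m)^k .
\]

For $j\le m$, the base in Sublemma~\ref{sub:index} is at most $110(\ln^2k)/k<1$, and the exponent is at least $(1-o(1))s$. So $\Pr[J=j]\le k^{-(1-\delta)s}$, where $\delta$ depends only on $k$ and $\lambda$ and tends to $0$. The function $s\mapsto s\,k^{-(1-\delta)s}$ is decreasing on $[\lambda,\infty)$ for large $k$. Hence
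\[
\Pr[J\le m]\le2\lambda(\ln^2k)\,k^{-(1-\delta)\lambda}=k^{-\lambda+o(1)} .
\]

The term $\E(1-q_m)^k$ is the probability that, among the $n$ samples and the $k$ bids, the $m$ highest are all samples. It is at most
\[
\Bigl(\frac n{n+k}\Bigr)^m\le\exp\Bigl(-\frac{m}{1+s}\Bigr)\le\exp\Bigl(-\frac{\lambda}{1+\lambda}\ln^2k\Bigr).
\]
Both this quantity and $\gamma^{k-1}$ decay faster than every power of $k$. Sublemma~\ref{sub:nosale} now gives $\ell\le k^{-\lambda+o(1)}$.
\end{proof}

\appendix

\section{Omitted Calculations}

\subsection{Calculation for Lemma~\ref{lem:two}}\label{app:two}

Write $u=1-a$. The bound \eqref{eq:triangle} equals $\bigl(2(1-t)I_1+I_2+I_3\bigr)/A(a)$, where
\begin{align*}
I_1&=\int_0^aq\,dA=\frac{1-u^{k+1}}{k+1}-au^k,\\
I_2&=\int_0^aq^2\,dA=\frac{2(1-u^{k+1})}{k+1}-\frac{2(1-u^{k+2})}{k+2}-a^2u^k,\\
I_3&=\frac au\int_a^1(1-q)^2\,dA=\frac{k\,a\,u^{k+1}}{k+2}.
\end{align*}
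The three cases are as follows.
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{ccc|cccc|l}
k&a&t&I_1&I_2&I_3&A(a)&\text{bound}\\\hline
3&\frac13&\frac25&\frac{11}{108}&\frac{17}{810}&\frac{16}{405}&\frac{19}{27}&\frac{74}{285}=0.2596\ldots\\
4&\frac14&\frac25&\frac{47}{640}&\frac{347}{30720}&\frac{81}{2048}&\frac{175}{256}&0.2032\ldots\\
5&\frac13&\frac38&\frac{473}{4374}&\frac{313}{15309}&\frac{320}{15309}&\frac{211}{243}&0.2032\ldots
\end{array}
\]

\subsection{Calculation for Lemma~\ref{lem:all}}\label{app:all}

Let $k=12$. For $n=3$ and $n=4$, the right-hand side of \eqref{eq:all} is respectively
\[
\frac{16}{9}\left(1-\frac{4/3}{(9/8)^{12}-1}\right)>1.015\qquad\text{and}\qquad\frac{121}{54}\left(1-\frac{1}{(12/11)^{12}-1}\right)>1.023 .
\]

For $n\ge5$, let $y=\frac a{1-a}=\frac1{3n-1}\le\frac1{14}$. The quantity $\frac1{A(a)}\int_0^aq\,dA$ is the mean of the density on $[0,a]$ proportional to $(1-q)^{11}$. The ratio of $(1-q)^{11}$ to $e^{-11q/(1-a)}$ is nondecreasing on $[0,a]$. So this mean is at least the mean of the density proportional to $e^{-11q/(1-a)}$. With $z=11y$, the latter mean is
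\[
a\Bigl(\frac1z-\frac1{e^z-1}\Bigr)\ge\frac a2\Bigl(1-\frac z6\Bigr),
\]
where we used $\coth x\le1/x+x/3$ at $x=z/2$. Also,
\[
(1-a)^{n-2}=(1+y)^{-1/(3y)}(1+y)^{5/3}\ge e^{-1/3}\Bigl(1+\frac{5y}3\Bigr).
\]
Since $na=1/3$, the right-hand side of \eqref{eq:all} is at least
\[
\frac{13}9\,e^{-1/3}\Bigl(1+\frac{5y}3\Bigr)\Bigl(1-\frac{11y}6\Bigr)=\frac{13}9\,e^{-1/3}\Bigl(1-\frac y6-\frac{55y^2}{18}\Bigr)>1.034\cdot0.972>1 .
\]

\end{document}
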